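\documentclass{article}
\usepackage{amsmath,amssymb,theorem,a4}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{examp}[defi]{Example}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}

\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\phd}{phd}
\DeclareMathOperator{\whd}{whd}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\rk}{r}
\DeclareMathOperator{\df}{df}
\newcommand{\vp}{\varphi}
\newcommand{\ol}{\overline}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\set}[1]{\{#1\}}

\begin{document}

\title{On the trade-off between size and hardness\\ for SAT representations of XOR constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

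\begin{abstract}
A system of XOR-constraints of length $n$ and incidence treewidth $w$ has a propagation-complete CNF-representation of size $2^{O(w)} n^{O(1)}$. We ask how much size can be saved by stronger inference, with arbitrary auxiliary variables allowed. Following Gwynne and Kullmann, inference is measured by hardness and p-hardness (the nesting depth of failed-literal reasoning) and by w-hardness (the $k$ needed for $k$-resolution).

We determine the worst case up to constant factors, for large $n$ and size limits $s$ in the range $w \le n^c$, $n^4 \le s \le 2^{cw}$, where $c>0$ is an absolute constant. The least achievable hardness and p-hardness are $\Theta(w \log n/\log s)$, while the least achievable w-hardness is $\Theta(w/\log s)$. This holds whether or not partial assignments may involve the auxiliary variables.

For $w$ in this range it follows that hardness $k$ needs size $2^{\Theta(w)}$ in the worst case, with constants independent of $k$, from $k=1$ up to a constant multiple of $\log n$. For w-hardness $k$, $1 \le k \le w/\log n$, the size is $2^{\Theta(w/k)}$. This answers the question of Gwynne and Kullmann for sharp size bounds at level $k$, in terms of treewidth and up to constant factors in the exponent.
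\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Consider a system $S$ of linear equations over $\mathbb{Z}_2$, to be handed to a SAT solver as part of a larger problem. A CNF-representation of $S$ is a clause-set $F$, possibly with auxiliary variables, whose solutions project onto the solutions of $S$. Gwynne and Kullmann \cite{GK} grade $F$ by the effort needed to refute its unsatisfiable instantiations. The \emph{hardness} is the required level of generalised unit-clause propagation, where level $1$ is unit-clause propagation and level $2$ is failed-literal elimination. For \emph{p-hardness} all forced assignments must be found as well. The \emph{w-hardness} is the least $k$ for which $k$-resolution suffices.

They prove that no fixed level of these measures allows polynomial size for all $S$, and they conjecture that p-hardness $1$ can be achieved with size exponential only in the incidence treewidth. As the main question left by their lower bound they ask for sharp bounds on the size at a fixed level $k$, for each of the three measures \cite[Subsection 11.1]{GK}.

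We study this question for systems of length at most $n$ and treewidth at most $w$, and representations of length at most $s$. With $c := 10^{-5}$, our range of parameters is
\begin{equation}\label{eq:range}
  n \text{ sufficiently large}, \qquad w \le n^c, \qquad n^4 \le s \le 2^{cw}.
\end{equation}
The worst-case values in this range are as follows (Theorem \ref{thm:main} and Corollary \ref{cor:fixed}), with absolute implied constants.
\begin{center}
\begin{tabular}{l|c|l}
 & least level for length $s$ & least length for level $k \ge 1$\\ \hline
(p-)hardness & $\Theta(w \log n/\log s)$ & $2^{\Theta(w)}$ \quad for $k \le c' \log n$\\
w-hardness & $\Theta(w/\log s)$ & $2^{\Theta(w/k)}$ \ for $k \le w/\log n$
\end{tabular}
\end{center}
Here $c'>0$ is another absolute constant. So $k$-resolution divides the exponent by $\Theta(k)$, while failed-literal reasoning, however large its fixed depth, gains at most an absolute constant factor in the exponent. Between lengths $2^{O(w)}$ and $2^{cw}$ the best achievable hardness jumps from $1$ to $\Omega(\log n)$.

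\subsection{The lower bound}

The established route to lower bounds turns a representation of length $s$ and hardness $k$ into a monotone circuit of size $s^{O(k)}$. In range (\ref{eq:range}) the function in question has monotone circuits of size $2^{O(w)}$, so this route gives at best $k = \Omega(w/\log s)$. For $s = 2^{cw}$ that is a constant. To gain the factor $\log n$ we have to use how assumptions are nested.

\begin{examp}\label{exp:grid}
Take an unsatisfiable Tseitin system on a grid with $r$ rows and $L \gg r$ columns. Resolution can sweep from left to right, deriving at each column the parity of the $r$ edges which leave it. Failed-literal reasoning stores only unit-clauses. It can hold such a cut as assumptions, but these stay in place during the whole sub-refutation. So it proceeds by bisection, and uses about $r \log L$ levels.
\end{examp}

Auxiliary variables can remove this difference, by naming the parity of each cut. We therefore replace every edge variable by a vector of $b$ bits, and let the partial assignment choose which linear form of this vector plays the role of the edge. The treewidth is about $rb$, and every cut has $2^{rb}$ possible parities, too many to name.

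To handle arbitrary representations, we consider pairs of a contradictory partial assignment and a solution. Each derived literal gives a rectangle of such pairs. We maintain a rectangle within which the violated vertex can still be anywhere along a long stretch of the grid. Each nested assumption costs $O(\log s)$ bits, and it takes $\Omega(rb)$ bits to halve the stretch. The main point is that deriving further literals under the \emph{same} assumptions causes no lasting cost, however long the derivation is (Lemma \ref{lem:forget}).

\subsection{Upper bounds}

The matching representations group the $O(w)$ bits at each node of a tree decomposition into $d$ vectors, and use the direct encoding of these vectors. This gives length $O(nd^2) \cdot 2^{O(w/d)}$, w-hardness $O(d)$ and hardness $O(d \log n)$ simultaneously (Lemma \ref{lem:upper}).

\subsection{Literature review}

The connection between propagation and monotone circuits is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW}. In \cite{GK,GKJ} it is combined with the quasi-polynomial bound of \cite{BGW}. Exponential monotone bounds for linear systems were later proved in \cite{GKRS}, building on \cite{GGKS}, and the preprint \cite{Sh} reaches a square-root exponent for a span predicate. Used through the simulation above, such bounds lose a factor of order $k$ in the exponent, and they do not distinguish hardness from w-hardness.

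Without auxiliary variables, the levels of the hierarchies are separated in \cite{GKT}. For fixed formulas, logarithmic gaps between tree-like and general resolution space are known \cite{JMNZ,TW}. Our gap is of a similar kind, but the lower bound holds for every representation of the given length.

On the positive side, \cite{LJN} gives arc-consistent representations for bounded primal treewidth. The size bound conjectured in \cite{GK} for incidence treewidth follows from the work of Ku\v{c}era and Savick\'y \cite{KS}; see Lemma \ref{lem:pc}. The analysis in Lemma \ref{lem:upper} uses the standard methods of bucket elimination \cite{De} and pseudo-tree search \cite{FQ}.

Our lower bound is a lifting argument in the tradition of \cite{RM}. Blockwise density comes from \cite{GLMWZ}, and the greedy partition into dense parts from \cite{GPW}. Lemmas \ref{lem:harmless} and \ref{lem:restore} adapt the ``dangerous values'' and the deterministic simulation of \cite{CFKMP}. Deleting exceptional rows and columns along a derivation, so that information can be forgotten, is the idea of \cite{GGKS}, which is the closest predecessor of our proof. What we add is forgetting \emph{relative to} a rectangle fixed by the current assumptions, and the induction over nested assumptions which this permits. We prove all of these steps in the form needed here.

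\subsection{Overview on results}

After the preliminaries in Section \ref{sec:prelim}, the hard systems are defined in Section \ref{sec:systems}. Section \ref{sec:positions} introduces ``positions'' and their cost, and Section \ref{sec:forget} shows how to lower the cost again. The central lower bound is Theorem \ref{thm:lower} in Section \ref{sec:lower}. Section \ref{sec:upper} contains the constructions, and Section \ref{sec:tradeoff} combines both sides. Open problems are in Section \ref{sec:open}.

\section{Preliminaries}
\label{sec:prelim}

We use the notation of \cite{GK}. For a clause-set $F$, the number of variables is $n(F)$, the length $\ell(F)$ is the number of literal occurrences, and $\lit(F)$ is the set of literals over $\var(F)$. The empty clause is $\bot$, and $\vp * F$ is the result of applying the partial assignment $\vp$. Logarithms are binary.

An \textbf{XOR-clause-set} $S$ is a clause-set in which each clause states that its literals sum to $0$ over $\mathbb{Z}_2$. By $\tw(S)$ we denote the treewidth of the graph joining each clause to its variables. A \textbf{CNF-representation} of $S$ is a clause-set $F$ with $\var(S) \sse \var(F)$ whose satisfying total assignments, restricted to $\var(S)$, are exactly the solutions of $S$.

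Let $\rk_0(F) := \set{\bot}$ if $\bot \in F$, and $\rk_0(F) := F$ otherwise. For $k \ge 1$, the reduction $\rk_k$ of \cite{Ku} sets literals $u$ to $1$ as long as there is one with $\rk_{k-1}(\langle u \to 0\rangle * F) = \set{\bot}$ for the current $F$. It refutes $F$ if the result is $\set{\bot}$. Being refuted by $\rk_k$ is preserved by adding clauses and by applying partial assignments. In \textbf{$k$-resolution} \cite{KB}, every step has a parent clause of length at most $k$.

Consider all $\vp$ with $\var(\vp) \sse V$. Then $\hd^V(F)$ is the least $k$ such that $\rk_k$ refutes every unsatisfiable $\vp * F$, and $\whd^V(F)$ is the least $k$ such that $k$-resolution does so. For $\phd^V(F)$, the reduction $\rk_k$ must also apply all forced assignments. The \textbf{relative} measures use $V = \var(S)$. The \textbf{absolute} measures use $V = \var(F)$, are written without superscript, and are at least as large. We have $\hd^V(F) \le \phd^V(F)$ and $\phd(F) \le \hd(F)+1$ \cite[Section 4]{GK}.

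We need a version of $\rk_k$ which works on arbitrary sets of literals, clashes allowed.

\begin{defi}\label{def:refuted}
Fix $F$. A set $A \sse \lit(F)$ is \textbf{$0$-refuted} if it contains the complements of all literals of some clause of $F$. For $j \ge 1$ let $A^0 := A$ and
\[
  A^t := A^{t-1} \cup \set{u \in \lit(F) : A^{t-1} \cup \set{\ol u} \text{ is $(j-1)$-refuted}}.
\]
Then $A$ is \textbf{$j$-refuted} if $A^{n(F)}$ is $0$-refuted.
\end{defi}

\begin{lem}\label{lem:refuted}
If $\rk_j$ refutes $\vp * F$, and $A$ contains all literals set to $1$ by $\vp$, then $A$ is $j$-refuted.
\end{lem}
\begin{prf}
The case $j=0$ is clear. For $j \ge 1$ let $u_1,\dots,u_m$, $m \le n(F)$, be the literals set by $\rk_j$. The assertion for $j-1$ gives successively $u_t \in A^t$. Together with $\vp$ these literals falsify a clause.
\end{prf}

A \textbf{rectangle} is a product $X \times Y$. A \textbf{protocol} on it is a deterministic communication protocol between a player knowing $x \in X$ and a player knowing $y \in Y$. Its length is the maximal number of bits sent.

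\section{XOR-constraints on a long grid}
\label{sec:systems}

Fix $r \ge 2$ and a power of two $L \ge r$. Consider the grid with $r$ rows and $L$ columns. Let $E$ be its edge-set, $N := |E| < 2rL$, and let $E(v)$ be the set of edges at vertex $v$. Fix also an integer $b$ with
\begin{equation}\label{eq:b}
  b \ge 1000\,\lambda, \qquad \text{where } \lambda := \log(4N),
\end{equation}
and let $\Lambda := \mathbb{Z}_2^b$. These conventions hold until the end of Section \ref{sec:lower}.

\begin{defi}\label{def:system}
The XOR-clause-set $S(r,L,b)$ has a vector $y_e$ of $b$ variables for every edge $e$. For every vertex $v$ and every $a \in \Lambda^{E(v)}$ it has a variable $p_{v,a}$ and the equation
\[
  p_{v,a} = \bigoplus_{e \in E(v)} \langle a_e, y_e \rangle .
\]
\end{defi}

The solutions correspond to the elements $y \in \Lambda^E$.

\begin{lem}\label{lem:size}
For $S = S(r,L,b)$ we have $\ell(S) \le rL\,2^{4b}(4b+1)$ and $\tw(S) \le (r+3)b+1$.
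\end{lem}
\begin{prf}
The length is immediate. Order the vertices column by column. For each $v$, at most $r+3$ edges have one end $\le v$ and the other end $\ge v$. For each $a$ form a bag from the variables of these edges, the variable $p_{v,a}$, and its equation. In this order the bags form a path decomposition.
\end{prf}

Give one vertex the charge $\chi(v)=1$ and all others the charge $0$. A vector $z \in \mathbb{Z}_2^E$ \textbf{violates} $v$ if $\bigoplus_{e \in E(v)} z_e \ne \chi(v)$. As for every Tseitin system of odd charge \cite{Ts}, each $z$ violates some vertex. If $z$ violates only $v$, then flipping $z$ along a path from $v$ to $v'$ gives a vector violating only $v'$.

For $x \in \Lambda^E$ let $\vp_x$ be the partial assignment which sets $p_{v,x_{E(v)}}$ to $\chi(v)$ for all $v$. Let
\[
  z(x,y) := (\langle x_e,y_e\rangle)_{e \in E}.
\]
The solution $y$ disagrees with $\vp_x$ on $p_{v,x_{E(v)}}$ exactly if $z(x,y)$ violates $v$. So no $\vp_x$ extends to a solution.

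We will fix $z$ on a set $I$ of edges, while keeping the violated vertex mobile. An \textbf{interval} is a set $U$ of consecutive columns obtained from the set of all columns by repeated halving, and $E(U)$ is the set of edges with both ends in $U$. A \textbf{row of $U$} is the part of a row lying in $U$. It is \textbf{$I$-free} if none of its (horizontal) edges is in $I$.

\begin{defi}\label{def:admissible}
Let $B := \frac r8 \log(L/r)$. The pair $(I,U)$ is \textbf{admissible} if
\[
  |I| \le B, \qquad |I \cap E(U)| < \frac r4, \qquad |I \sm E(U)| \ge \frac r8 \log \frac{L}{|U|}.
\]
\end{defi}

\begin{lem}\label{lem:grid}
Let $(I,U)$ be admissible.
\begin{enumerate}
\item We have $|U| \ge r$, and any two vertices on $I$-free rows of $U$ are joined by a path avoiding $I$.
\item For $I' \supseteq I$ with $|I'| \le B$ there is $U' \sse U$ such that $(I',U')$ is admissible.
\end{enumerate}
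\end{lem}
\begin{prf}
The first and third conditions give $|U| \ge r$. By the second condition some column of $U$ contains no edge of $I$, and it joins the $I$-free rows.

For Part 2, the pair $(I',U)$ fulfils the first and third conditions. As long as $E(U)$ contains at least $r/4$ edges of $I'$, replace $U$ by a half containing at most half of them. At least $r/8$ edges of $I'$ leave $E(U)$, so the third condition persists. Hence $|U| \ge r$ persists, and the process stops at an admissible pair.
\end{prf}

\section{Positions and their cost}
\label{sec:positions}

\subsection{Dense sets}

Probabilities over a set refer to the uniform distribution. A non-empty $X \sse \Lambda^E$ is \textbf{$\delta$-dense outside $I$} if $\Pr_{x \in X}[x_J = a] \le 2^{-\delta b|J|}$ for all $J \sse E \sm I$ and $a \in \Lambda^J$. Its \textbf{deficiency} is
\[
  \df(X,I) := b\,|E \sm I| + \log \max_a \Pr_{x \in X}[x_{E \sm I} = a] \ \ge\ 0 .
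\]
Two rules follow directly from the definition:
\begin{itemize}
\item Passing to a subset of relative size $p$ raises the deficiency by at most $\log(1/p)$.
\item Adding $J \sse E \sm I$ to $I$ does not raise it. If $x_J$ is constant on $X$, this lowers it by $b|J|$.
\end{itemize}

For most $x$, prescribing a part of $z(x,y)$ hardly affects the density of the set of $y$'s:

\begin{lem}\label{lem:harmless}
Let $X$ be $0.9$-dense and $Y$ be $\delta$-dense outside $I$, where $0.9 \le \delta \le 1$. Then at least half of the $x \in X$ are \textbf{harmless}, meaning that for all $J \sse E \sm I$ and $\zeta \in \mathbb{Z}_2^J$ the set $\set{y \in Y : z(x,y)_J = \zeta}$ has size at least $2^{-|J|-1}|Y|$ and is $(\delta-0.01)$-dense outside $I \cup J$.
\end{lem}
\begin{prf}
For disjoint $T,H \sse E \sm I$ and $a \in \Lambda^H$ let
\[
  \beta_x(T,H,a) := \mathbb{E}_{y \in Y}\big[(-1)^{\langle x_T,y_T\rangle} \cdot \mathbf{1}(y_H = a)\big].
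\]
We show first that at least half of the $x$ fulfil, for all $T,H,a$,
\begin{equation}\label{eq:beta}
  |\beta_x(T,H,a)| \le 2^{-\lambda|T|} \cdot 2^{-(\delta-0.005)b|H|}.
\end{equation}
Let $t := |T|$. If $b|H| \ge 200\lambda t$, then (\ref{eq:beta}) follows from the density of $Y$. Otherwise $t \ge 1$, $|H| \le t$, and the right side of (\ref{eq:beta}) is at least $2^{-201\lambda t}$. By Parseval's identity, the sum of $\beta_x(T,H,a)^2$ over all values of $x_T$ is
\[
  2^{bt} \sum_{a'} \Pr[y_T=a',\, y_H=a]^2 \le 2^{0.1bt}.
\]
By the density of $X$ we get $\mathbb{E}_x\, \beta_x(T,H,a)^2 \le 2^{-0.8bt}$, so (\ref{eq:beta}) fails with probability at most $2^{(402\lambda-0.8b)t}$. For given $t$ there are at most $N^t (N+1)^t\, 2^{200\lambda t} \le 2^{202\lambda t}$ such triples. By (\ref{eq:b}) the total failure probability is at most $\sum_{t\ge1} 2^{-196\lambda t} < 1/2$.

Now let $x$ fulfil (\ref{eq:beta}). For $H$ disjoint from $I \cup J$,
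\[
  \Pr_y[z(x,y)_J=\zeta,\ y_H=a] = 2^{-|J|} \sum_{T \sse J} (-1)^{\sum_{e \in T}\zeta_e}\, \beta_x(T,H,a).
\]
We have $\sum_{T \ne \emptyset} 2^{-\lambda|T|} \le (1+\frac1{4N})^N - 1 < \frac12$. So the probability is at least $2^{-|J|-1}$ for $H=\emptyset$, and it is always at most $\frac32 \cdot 2^{-|J|} 2^{-(\delta-0.005)b|H|}$. Dividing, and using $3 \le 2^{0.005b}$, gives the density.
\end{prf}

\subsection{Following a protocol}

\begin{defi}\label{def:position}
A \textbf{$\delta$-position} is a tuple $\pi = (X,Y,I,U)$ such that
\begin{enumerate}
\item $X$ and $Y$ are $\delta$-dense outside $I$;
\item $(I,U)$ is admissible;
\item some $z \in \mathbb{Z}_2^E$ agrees on $I$ with $z(x,y)$ for all $(x,y) \in X \times Y$, and violates exactly one vertex, which lies on an $I$-free row of $U$.
\end{enumerate}
Its \textbf{cost} is $\kappa(\pi) := \df(X,I) + \df(Y,I) + b|I|/200$. A \textbf{position} is a $0.99$-position. A rectangle $R$ \textbf{contains $\pi$ on} the interval $U_0$ if $X \times Y \sse R$ and $U \sse U_0$.
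\end{defi}

By Lemma \ref{lem:grid}, the violated vertex in the third condition can be chosen freely on the $I$-free rows of $U$. Lemma \ref{lem:harmless} with $J = E \sm I$ then yields:

\begin{corol}\label{cor:anywhere}
If $(X,Y,I,U)$ is a position and $v$ lies on an $I$-free row of $U$, then for some $(x,y) \in X \times Y$ the vector $z(x,y)$ violates only $v$.
\end{corol}

Our budget for the cost is
\[
  \Gamma := \frac{bB}{200} = \frac{rb\log(L/r)}{1600}.
\]

\begin{lem}\label{lem:restore}
Let $\pi = (X,Y,I,U)$ be a $0.94$-position with $\kappa(\pi)+2 \le \Gamma$. Then $X \times Y$ contains on $U$ a position of cost at most $\kappa(\pi)+2$.
\end{lem}
\begin{prf}
We perform the following step alternately for $X$ and for $Y$; we describe it for $X$. Keep only the harmless elements of $X$. Among these, choose an inclusion-maximal $J \sse E \sm I$ such that some value $a$ of $x_J$ has probability at least $2^{-0.99b|J|}$. (The empty set qualifies.) Let $X'$ consist of the harmless $x$ with $x_J=a$, and let $I' := I \cup J$. By maximality $X'$ is $0.99$-dense outside $I'$, and
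\begin{equation}\label{eq:gain}
  0 \le \df(X',I') \le \df(X,I) + 1 - 0.01\,b|J|.
\end{equation}
If $J=\emptyset$, the step is complete, and the cost has risen by at most $1$.

Let $J \ne \emptyset$. We will see that the cost before every step is at most $\kappa(\pi)+1$. So (\ref{eq:gain}) gives $b|I'|/200 \le \kappa(\pi)+2 \le \Gamma$, that is, $|I'| \le B$. Take $U'$ from Lemma \ref{lem:grid}. Some row is both $I$-free in $U$ and $I'$-free in $U'$, since fewer than $r/2$ rows are excluded. Choose $z$ as in Definition \ref{def:position}, with the violated vertex on this row and in $U'$. Let $Y'$ consist of the $y \in Y$ with $\langle a_e,y_e\rangle = z_e$ for all $e \in J$. Then $(X',Y',I',U')$ fulfils the second and third conditions of Definition \ref{def:position}. By harmlessness the density of $Y$ drops by at most $0.01$, and the cost changes by at most
\[
  1 - 0.01\,b|J| + (|J|+1) + b|J|/200 \le 0.
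\]

Throughout, both sets are at least $0.93$-dense, so Lemma \ref{lem:harmless} applies. We stop as soon as a step other than the initial one has $J=\emptyset$, which must happen since $E$ is finite. Then both sets are $0.99$-dense. Only the initial and the final step can raise the cost, each by at most $1$.
\end{prf}

\begin{corol}\label{cor:protocol}
Consider a position $\pi=(X,Y,I,U)$ and a protocol of length $m$ on $X \times Y$, where $\kappa(\pi)+3m \le \Gamma$. Then $X \times Y$ contains on $U$ a position of cost at most $\kappa(\pi)+3m$, all of whose pairs have the same transcript.
\end{corol}
\begin{prf}
For each bit keep the larger part of the sender's set. This gives a $0.98$-position and costs at most $1$. Then apply Lemma \ref{lem:restore}.
\end{prf}

\section{Forgetting relative to a position}
\label{sec:forget}

A derivation can be far too long to be followed by Corollary \ref{cor:protocol} alone. We now show how to return, inside a given position $\pi_0$, to a cost close to that of $\pi_0$. The excess depends only on the length of the representation, however large $\kappa(\pi_0)$ already is. Fix a number $s$ with $b \le \log s \le rb/1000$, and let
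\[
  \eta := \frac1{4s^2}, \qquad \Delta := \log\frac{256}{\eta^2} = 12 + 4\log s \le 5 \log s \le \frac{rb}{200}.
\]

\begin{lem}\label{lem:forget}
Let $\pi_0=(X_0,Y_0,I_0,U_0)$ be a position with $\kappa(\pi_0) \le \Gamma-2\Delta$, and let $X \sse X_0$, $Y \sse Y_0$. Then there are $X^* \sse X$ and $Y^* \sse Y$, with $|X \sm X^*| < \eta|X_0|$ and $|Y \sm Y^*| < \eta|Y_0|$, which have the following property. If $X^* \times Y^*$ contains on $U_0$ a position of cost at most $\Gamma-\Delta$, then $X \times Y$ contains on $U_0$ a position of cost at most $\kappa(\pi_0)+\Delta+2$.
\end{lem}
\begin{prf}
\emph{Step 1: the greedy partition.} Consider a non-empty $P \sse \Lambda^E$ and $J \sse E \sm I_0$. Partition $P$ into parts $P_1,P_2,\dots$ as follows. In the current remainder $P_{\ge i}$ choose a maximal $H_i \sse E \sm (I_0 \cup J)$ such that some value on $H_i$ has probability at least $2^{-0.95b|H_i|}$. Let $P_i$ consist of the elements of $P_{\ge i}$ with this value. Then $P_i$ is $0.95$-dense outside $I_0 \cup J \cup H_i$, and
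\begin{equation}\label{eq:greedy}
  \sum_i \sqrt{|P_i|}\; 2^{-0.95b|H_i|/2} \le \sum_i \frac{|P_i|}{\sqrt{|P_{\ge i}|}} \le 2\sqrt{|P|}.
\end{equation}
The last sum telescopes by $(u-v)/\sqrt u \le 2(\sqrt u-\sqrt v)$.

\emph{Step 2: a forest of dense sets.} For non-empty $Z \sse X$ we define a forest with nodes $(P,J,q)$, where $P \sse Z$ is constant on $J$ and $0.95$-dense outside $I_0 \cup J$. The roots are the triples $(P_i,H_i,|H_i|)$ from the greedy partition of $Z$ with $J=\emptyset$. For a node $(P,J,q)$ and each edge $e \notin I_0 \cup J$, split $P$ by the value on $e$, and partition each class greedily with respect to $J \cup \set e$. The resulting triples $(P_i,\, J \cup \set e \cup H_i,\, q+|H_i|)$ are the \emph{$e$-children} of the node. Thus $q$ counts the greedily chosen edges, and $|J|-q$ is the depth. Give a node the weight
\[
  \omega := \sqrt{|P|/|Z|}\; 2^{-(|J|-0.05q)b/2}.
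\]
By (\ref{eq:greedy}) the roots have total weight at most $2$. By Cauchy--Schwarz over the at most $2^b$ classes, and again (\ref{eq:greedy}), the $e$-children of a node have together at most twice its weight. So the total weight at depth $d$ is at most $2(2N)^d$.

Call a node \emph{small} if $|P|/|Z| < \frac1{16}\, 2^{-(1.01|J|-0.05q)b}$. A small node at depth $d$ has
\[
  |P|/|Z| < \tfrac14\, \omega\, 2^{-0.005b|J|} \le \tfrac14\, \omega\, (4N)^{-d}.
\]
Summed over all small nodes, this is less than $1$. Hence some element of $Z$ lies in no small node.

Let $X^*$ be the set of $x$ for which there is $Z \sse X$ with $x \in Z$ and $|Z| \ge \eta|X_0|$, such that $x$ lies in no small node of the forest of $Z$. Fix one such $Z$ for each $x \in X^*$. We have $|X \sm X^*| < \eta|X_0|$, since otherwise we could take $Z = X \sm X^*$. Define $Y^*$ in the same way.

\emph{Step 3: agreeing on the fixed edges.} Consider the following protocol on $X^* \times Y^*$. Each player starts at the root containing their input, in the forest fixed for that input, and announces its edges. Let $(P,J,q)$ and $(Q,J',q')$ be the current nodes. While $J \ne J'$, take the first edge $e$ in the symmetric difference. The player who lacks $e$ moves to the $e$-child containing their input, and announces the new greedily chosen edges.

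At the end $J=J'$; let $t := |J|$. Every edge of $J$ was chosen greedily by at least one player, so $q+q' \ge t$, and there were at most $t$ moves. Neither final node is small, and $X_0,Y_0$ are $0.99$-dense outside $I_0$. Therefore
\begin{equation}\label{eq:sandwich}
  2^{-\Delta-1.97bt} \le \frac{|P|}{|X_0|}\cdot\frac{|Q|}{|Y_0|} \le 2^{-1.98bt}.
\end{equation}
Thus $t \le 100\Delta/b \le r/2$. The players send at most $2t$ edges and $t+2$ end markers, each with at most $\lambda$ bits. So the protocol has length at most $0.3\Delta + b/500 \le \Delta/3$.

\emph{Step 4: the new position.} Suppose that $X^* \times Y^*$ contains on $U_0$ a position of cost at most $\Gamma-\Delta$. By Corollary \ref{cor:protocol} it contains on $U_0$ a position $(X_1,Y_1,I_1,U_1)$ whose pairs all lead to the same $J$. Let $I := I_0 \cup J$. Some row is $I_1$-free in $U_1$ and $I$-free in $U_0$, since fewer than $r/4+r/4+r/2$ rows are excluded. By Corollary \ref{cor:anywhere} there is $(x,y) \in X_1 \times Y_1$ such that $z(x,y)$ violates just one vertex, lying on this row and in $U_1$.

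Let $P \sse X$ and $Q \sse Y$ be the final sets of the protocol for $(x,y)$. Both are $0.95$-dense outside $I$. Every pair in $P \times Q$ has the same inner products on $I$ as $(x,y)$: on $I_0$ because it lies in $X_0 \times Y_0$, and on $J$ because $P$ and $Q$ are constant there. By (\ref{eq:sandwich}),
\[
  \df(P,I)+\df(Q,I)+\frac{b|I|}{200} \le \kappa(\pi_0)+\Delta+1.97bt-2bt+\frac{bt}{200} \le \kappa(\pi_0)+\Delta .
\]
In particular $|I| \le B$, and Lemma \ref{lem:grid}, applied to $(I_0,U_0)$, gives $U \sse U_0$ with $(I,U)$ admissible. The chosen row is $I$-free throughout $U_0$, so the violated vertex can be moved along it into $U$. Hence $(P,Q,I,U)$ is a $0.95$-position of cost at most $\kappa(\pi_0)+\Delta$. Now apply Lemma \ref{lem:restore}.
\end{prf}

\section{No short representations of low hardness}
\label{sec:lower}

Consider a CNF-representation $F$ of $S = S(r,L,b)$ with $\ell(F) \le s \le 2^{rb/1000}$. Since $F$ contains all variables $p_{v,a}$, we have $\log s \ge b$, so Section \ref{sec:forget} applies. For each $y \in \Lambda^E$ fix a satisfying total assignment $\sigma_y$ of $F$ extending the solution $y$. Call a rectangle \textbf{dead on $U$} if it contains on $U$ no position of cost at most $\Gamma-\Delta$. This property passes to subrectangles and subintervals.

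\begin{lem}\label{lem:nested}
Let $j \ge 0$, and let $\pi_0=(X_0,Y_0,I_0,U_0)$ be a position with $\kappa(\pi_0) \le \Gamma-(2j+3)\Delta$. For $x \in X_0$ let $A(x) \sse \lit(F)$ be given, such that for every literal $u$ the rectangle
\[
  \set{x \in X_0 : u \in A(x)} \times \set{y \in Y_0 : \sigma_y(u)=0}
\]
is dead on $U_0$. Then for some $x \in X_0$ the set $A(x)$ is not $j$-refuted.
\end{lem}
\begin{prf}
We use induction on $j$. Assume that all $A(x)$ are $j$-refuted. Let $m := n(F)$ if $j \ge 1$ and $m := 0$ otherwise, and let $A^0(x)=A(x),\dots,A^m(x)$ be as in Definition \ref{def:refuted}. We construct $X_0 \supseteq \dots \supseteq X_m$ and $Y_0 \supseteq \dots \supseteq Y_m$ such that all rectangles
\[
  R_{u,t} := \set{x \in X_t : u \in A^t(x)} \times \set{y \in Y_t : \sigma_y(u)=0}
\]
are dead on $U_0$. For $t=0$ this is the hypothesis.

Let $1 \le t \le m$. For each literal $u$ apply Lemma \ref{lem:forget} to $\pi_0$ and the sets
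\[
  X^u := \set{x \in X_{t-1} : u \in A^t(x)}, \qquad Y^u := \set{y \in Y_{t-1} : \sigma_y(u)=0}.
\]
Obtain $X_t$ and $Y_t$ from $X_{t-1}$ and $Y_{t-1}$ by removing all elements discarded in one of these applications.

Suppose that $R_{u,t}$ is not dead on $U_0$. By Lemma \ref{lem:forget}, $X^u \times Y^u$ contains on $U_0$ a position of cost at most $\kappa(\pi_0)+\Delta+2$. Let the first player announce whether $u \in A^{t-1}(x)$. By Corollary \ref{cor:protocol}, $X^u \times Y^u$ contains on $U_0$ a position $\pi'$ on which the answer is constant, with
\[
  \kappa(\pi') \le \kappa(\pi_0)+\Delta+5 \le \Gamma-(2j+1)\Delta .
\]
The answer is ``no'', since $R_{u,t-1}$ is dead. So $A'(x) := A^{t-1}(x) \cup \set{\ol u}$ is $(j-1)$-refuted for all $x$ of $\pi'$. But $\pi'$ and $A'$ fulfil the hypothesis of the lemma for $j-1$. Indeed, the rectangle of $\ol u$ is empty, as $\sigma_y(\ol u)=1$ on $Y^u$, and the rectangle of any other literal $u'$ lies in $R_{u',t-1}$. This contradicts the induction hypothesis, so $R_{u,t}$ is dead.

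Lemma \ref{lem:forget} was used at most $2s^2$ times, whence $|X_m| \ge |X_0|/2$ and $|Y_m| \ge |Y_0|/2$. Thus $(X_m,Y_m,I_0,U_0)$ is a $0.98$-position of cost at most $\kappa(\pi_0)+2$. Apply Lemma \ref{lem:restore} to it, and then Corollary \ref{cor:protocol} with the following protocol. The first player names a clause showing that $A^m(x)$ is $0$-refuted. The second player names a literal $\ol u$ of this clause which is true under $\sigma_y$. This takes at most $2\lceil\log s\rceil$ bits. We obtain a position contained on $U_0$ in $R_{u,m}$, of cost at most $\kappa(\pi_0)+6\log s+10 \le \Gamma-\Delta$. This contradicts $R_{u,m}$ being dead.
\end{prf}

\begin{thm}\label{thm:lower}
Let $S=S(r,L,b)$, where $r \ge 2$, $L \ge r$ is a power of two, and $b$ fulfils (\ref{eq:b}). Every CNF-representation $F$ of $S$ with $\ell(F) \le s \le 2^{rb/1000}$ has
\[
  2\hd^{\var(S)}(F) + 3 \;>\; \frac{rb\,\log(L/r)}{8000\,\log s}.
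\]
\end{thm}
\begin{prf}
Let $k := \hd^{\var(S)}(F)$. If the inequality fails, then $(2k+3)\Delta \le \Gamma$, since $\Delta \le 5\log s$. Let $U_0$ be the set of all columns. Then $(\Lambda^E,\Lambda^E,\emptyset,U_0)$ is a position of cost $0$. Let $A(x)$ be the set of literals set to $1$ by $\vp_x$.

If the rectangle of a literal $u$ in Lemma \ref{lem:nested} is not empty, then $u$ is a literal on some $p_{v,a}$, and $z(x,y)$ violates $v$ for all pairs of the rectangle. By Corollary \ref{cor:anywhere} such a rectangle contains no position, because a row of the interval of a position has at least $r \ge 2$ vertices. So by Lemma \ref{lem:nested} some $A(x)$ is not $k$-refuted. As $\vp_x * F$ is unsatisfiable, this contradicts Lemma \ref{lem:refuted}.
\end{prf}

\section{Constructing representations}
\label{sec:upper}

\subsection{From a tree decomposition}

Consider any XOR-clause-set $S$ with $\ell(S) \le n$ and $\tw(S) \le w$, where $n \ge 2$ and $1 \le w \le n$. Take a rooted binary tree decomposition with $O(n)$ nodes. Assign each literal occurrence to one node whose bag contains its variable and its clause. At node $t$ introduce a copy $v_t$ of each variable $v$ in the bag, and a bit $C_t$ for each clause $C$ in the bag. The \textbf{local equations} at $t$ are:
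\begin{itemize}
\item $v_t = v_{t'}$ for each child $t'$ whose bag contains $v$;
\item $C_t$ is the sum of the existing $C_{t'}$ for children $t'$ and of the literals of $C$ assigned to $t$, taken on the copies;
\item $C_t=0$ if $t$ is the topmost node containing $C$.
\end{itemize}
So each node has at most $w+1$ bits and $2(w+1)$ equations, which involve only this node and its children. Equating each variable with its topmost copy, we obtain a system whose solutions project onto those of $S$.

\begin{lem}\label{lem:upper}
For every integer $1 \le d \le w$ there is a CNF-representation $F$ of $S$ with
\[
  \ell(F) = O\big(nd^2\, 8^{\lceil (w+1)/d\rceil}\big), \qquad \whd(F) \le 3d+2, \qquad \phd(F) = O(d\log n).
\]
\end{lem}
\begin{prf}
Let $g := \lceil (w+1)/d\rceil$. At each node, divide the bits into at most $d$ vectors and the equations into at most $2d$ groups, all of size at most $g$. A group reads $M_1u_1 \oplus \dots \oplus M_mu_m = a$, with matrices $M_i$, vectors $u_i$ and $m \le 3d$. Replace it by the constraints $u'_0=0$, $u'_i = u'_{i-1} \oplus M_iu_i$, $u'_m=a$, using new vectors $u'_i$. Treat each variable of $S$ as a vector of length $1$, tied by a binary constraint to the vector holding its topmost copy. This network has $O(nd^2)$ constraints, each on at most three vectors. It has a tree decomposition with bags of at most $3d+2$ vectors, namely those of a node and its children together with two consecutive $u'_i$.

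Let $F$ be the direct encoding. It has a variable $[u=a]$ for each vector $u$ and value $a$, the positive clause $\bigvee_a [u=a]$ for each $u$, and a ``nogood'' clause for each tuple forbidden by a constraint. For a variable $v$ of $S$ we use the literals $v,\ol v$ themselves and omit the positive clause. Choosing one true value per vector turns a solution of $F$ into a solution of the network. So $F$ represents $S$, and it has the stated length.

Let $\vp * F$ be unsatisfiable. If $\vp$ satisfies the positive clause of a vector, then the remaining variables of this vector are pure, and we drop the clauses containing them. What is left is the direct encoding of an unsatisfiable network with reduced domains and scopes.

Eliminate its vectors along the tree decomposition. Every new nogood arises from the positive clause of the eliminated vector by resolving with one earlier nogood per value; for a variable of $S$ two nogoods are resolved directly. All nogoods lie within a bag. Hence $\whd(F) \le 3d+2$.

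By repeatedly removing a central bag, the network has an elimination forest of depth $h=O(d\log n)$. We show by induction that $\rk_h$ refutes such an encoding. For $h=0$ it contains $\bot$. Otherwise take the root $u$ of an unsatisfiable component. Setting any $[u=a]$ to $1$ leaves, after dropping clauses as above, an unsatisfiable network of depth at most $h-1$. So $\rk_h$ excludes all values of $u$ and refutes the encoding. Thus $\phd(F) \le \hd(F)+1 \le h+1$.
\end{prf}

For level $1$ we use the theorem of \cite{KS}: a smooth DNNF (a formula dag with literals as inputs, where the inputs of a conjunction have disjoint variable-sets and those of a disjunction have equal variable-sets) can be translated in polynomial time into a CNF-representation $F$ with $\phd(F) \le 1$.

\begin{lem}\label{lem:pc}
$S$ has a CNF-representation $F$ with $\phd(F) \le 1$ and $\ell(F) \le 2^{O(w)} n^{O(1)}$.
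\end{lem}
\begin{prf}
We may assume that $S$ is satisfiable. Introduce a gate for each node $t$ and each assignment $\alpha$ to its bits. It is a disjunction over the assignments to the children's bits which, together with $\alpha$, fulfil the local equations at $t$. Each disjunct is the conjunction of the corresponding gates of the children and of the literals given by $\alpha$ for the variables with topmost node $t$. The disjunction of the gates at the root is, after removal of constants, a smooth DNNF for $S$ of size $2^{O(w)}n$.
\end{prf}

\subsection{From w-hardness to hardness 1}

That fixed relative w-hardness can be reduced to level $1$ at polynomial cost is stated in \cite[Subsection 1.3.3]{GK}. We give a proof, since we need the exponent.

\begin{lem}\label{lem:simulate}
Let $F$ represent $S$ with $\whd^{\var(S)}(F) \le k$ and $\ell(F) \le s$, where $k \ge 1$ and $s \ge 2$. Then $S$ has a CNF-representation $F'$ with $\hd^{\var(S)}(F') \le 1$ and $\ell(F') \le s^{O(k)}$.
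\end{lem}
\begin{prf}
For each $D \sse \lit(F)$ with $|D| \le k+1$ take a new variable $h_D$, intended to say that some literal of $D$ is true. Add to $F$ the clauses $u \to h_{\set u}$, $h_{\set{u,\ol u}}$, $\neg h_\emptyset$, and $h_D \to h_{D'}$ for $D \subset D'$. For $|C| \le k$ also add
\begin{align*}
  h_D \wedge \textstyle\bigwedge_{u \in D \sm \set p} h_{C \cup \set{\ol u}} &\;\to\; h_{C \cup \set p} && (|D| \le k,\ p \in D),\\
  \textstyle\bigwedge_{u \in D} h_{C \cup \set{\ol u}} &\;\to\; h_C && (D \in F).
\end{align*}
All these clauses hold under the intended meaning, so the result $F'$ represents $S$. Its length is $s^{O(k)}$.

Consider a $k$-resolution refutation of $\vp * F$. We show by induction that unit-clause propagation derives $h_C$ for each of its clauses $C$ with $|C| \le k$. Walk from $C$ to an axiom, at each step leaving aside a parent of length at most $k$. For every literal $u$ of every clause on this path, $h_{C \cup \set{\ol u}}$ is derived. For $C$ itself this follows from $h_{\set{u,\ol u}}$. It passes to the next clause by the first displayed rule, with $D$ the parent left aside and $p$ its resolution literal. At the axiom it also holds for the literals removed by $\vp$, and the second rule gives $h_C$. For $C=\bot$ this is a conflict.
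\end{prf}

\section{The trade-off}
\label{sec:tradeoff}

\begin{thm}\label{thm:main}
Let $c=10^{-5}$, let $n$ be sufficiently large, $w \le n^c$, and $n^4 \le s \le 2^{cw}$. Then the following holds, with absolute implied constants.
\begin{enumerate}
\item Every XOR-clause-set $S$ with $\ell(S) \le n$ and $\tw(S) \le w$ has a CNF-representation $F$ with $\ell(F) \le s$ and
\[
  \hd(F) \le \phd(F) = O\Big(\frac{w\log n}{\log s}\Big), \qquad \whd(F) = O\Big(\frac{w}{\log s}\Big).
\]
\item There is such an $S$, depending only on $n$ and $w$, for which every CNF-representation $F$ with $\ell(F) \le s$ has, with $V := \var(S)$,
\[
  \phd^V(F) \ge \hd^V(F) = \Omega\Big(\frac{w\log n}{\log s}\Big), \qquad \whd^V(F) = \Omega\Big(\frac{w}{\log s}\Big).
\]
\end{enumerate}
\end{thm}
\begin{prf}
For Part 1 use Lemma \ref{lem:upper} with $d := \lceil 20(w+1)/\log s\rceil \le w$. The length is $O(n^3 s^{0.15}) = O(s^{0.9})$, which is at most $s$ for large $n$.

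For Part 2 let $b := \lfloor (\log n)/5\rfloor$ and $r := \lfloor w/(2b)\rfloor$. Let $L$ be the largest power of two with $L \le n^{5c}$, and let $S := S(r,L,b)$. From $cw \ge 4\log n$ we get $r \ge 4$ and $rb \ge w/3$. For large $n$ we have $1000\lambda \le 3000+0.06\log n \le b$, so (\ref{eq:b}) holds. Lemma \ref{lem:size} gives $\ell(S) \le n$ and $\tw(S) \le 2rb \le w$. Furthermore $\log s \le cw \le rb/1000$ and $\log(L/r) \ge 4c\log n-1$. So the right side in Theorem \ref{thm:lower} is $\Omega(w\log n/\log s)$. It tends to infinity with $n$, and the bound on $\hd^V(F)$ follows.

In particular, $S$ has no representation of relative hardness at most $1$ and length at most $2^{cw}$. Let $k := \whd^V(F)$; we have $k \ge 1$, because $\hd^V(F)>0$. Lemma \ref{lem:simulate} gives $s^{O(k)} > 2^{cw}$, that is, $k=\Omega(w/\log s)$.
\end{prf}

Solving for the length gives the size bounds at level $k$.

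\begin{corol}\label{cor:fixed}
There is $c'>0$ such that the following holds for large $n$ and $(4/c)\log n \le w \le n^c$. Consider the length of a shortest CNF-representation, in the worst case over XOR-clause-sets of length at most $n$ and treewidth at most $w$. For the relative as well as for the absolute measures, and with implied constants independent of $k$, this length is
\begin{enumerate}
\item $2^{\Theta(w)}$ for hardness at most $k$ and for p-hardness at most $k$, if $1 \le k \le c'\log n$;
\item $2^{\Theta(w/k)}$ for w-hardness at most $k$, if $1 \le k \le w/\log n$.
\end{enumerate}
\end{corol}
\begin{prf}
Part 1 follows from Lemma \ref{lem:pc} and from Theorem \ref{thm:main} with $s=2^{cw}$. The lower bound in Part 2 then follows by Lemma \ref{lem:simulate}. For the upper bound use Lemma \ref{lem:pc} if $k<5$, noting that hardness at most $1$ implies w-hardness at most $1$. Otherwise use Lemma \ref{lem:upper} with $d := \lfloor (k-2)/3\rfloor$, where $nd^2 \le n^3 \le 2^{3w/k}$.
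\end{prf}

Taking $w = \lceil k\log n\rceil$ shows that the exponent in Lemma \ref{lem:simulate} has the right order, even if logarithmic hardness is accepted in place of hardness $1$:

\begin{corol}\label{cor:simulate}
For every fixed $k \ge 4/c$ and all large $n$ there is an XOR-clause-set with a CNF-representation of absolute w-hardness at most $k$ and length $n^{O(1)}$, for which every CNF-representation of relative hardness at most $c'\log n$ has length $n^{\Omega(k)}$. The implied constants do not depend on $k$.
\end{corol}

\section{Conclusion and open problems}
\label{sec:open}

In range (\ref{eq:range}) we determined, up to constant factors, how the three measures of \cite{GK} trade against size for XOR-constraints. The size $2^{O(w)}$ achieved by unit-clause propagation cannot be improved to $2^{o(w)}$ by any depth $o(\log n)$ of failed-literal reasoning. With $k$-resolution it can, as soon as $k$ and $w/\log n$ are unbounded. At length $n^4$ the worst-case hardness is $\Theta(w)$, while the w-hardness is $\Theta(w/\log n)$.

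We made no attempt to optimise constants, and the exact base of the exponential in Corollary \ref{cor:fixed} remains undetermined. Is it the same for all fixed levels of hardness?

Our proof uses independent choices along a long grid, and so needs many more equations than the treewidth. It does not decide whether the bound $2^m$ of \cite{GK} for $m$ equations can be lowered to $2^{O(m/k)}$ at hardness $k$, up to polynomial factors.

Finally, for fixed levels the gap in Corollary \ref{cor:simulate} is polynomial, as it must be for the relative measures. We do not obtain the superpolynomial separations between fixed levels which \cite{GK} conjectures for the absolute measures.

\end{document}
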